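# In Congestion Games, Erlang's Loss Formula Governs Non-Refundable Taxes at Coarse Correlated Equilibria

Claude

*Autonomous unpublished manuscript*

**Abstract.** In atomic congestion games with non-decreasing semi-convex costs, taxes are known to match the worst-case guarantee of the best polynomial time algorithm, provided the money paid is left out of the social cost. We ask how much of this guarantee survives when the money is counted, as it must be if the revenue is wasted or the tax is an artificial delay.

For every class of positive non-decreasing resource costs, we determine the best price of anarchy that non-negative congestion-dependent taxes can guarantee over coarse correlated equilibria. It is an explicit min-max expression in Erlang's loss formula. First, we show that no such taxes beat this value, however much computation is spent on them. Second, whenever the value is finite, taxes obtained from a linear program come arbitrarily close to it.

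For polynomial costs of degree at most $d$ with non-negative coefficients, the value is asymptotic to $e\sqrt{d/(2\pi)}$ times the NP-hardness threshold, whereas levying no tax loses a factor $e^{(1+o(1))d}$. For affine costs it equals $(23-\sqrt{17})/8\approx2.36$, and is attained by taxing only agents who are alone on a resource. For pure Nash equilibria, we prove the same lower bound for mechanisms that set each tax from the resource's cost, its socially optimal load and the number of agents.

## 1 Introduction

In an atomic congestion game, finitely many agents select subsets of resources, and each resource becomes more costly as its number of users grows. Equilibria can be far from socially optimal, and taxes are the classical remedy. Paccagnan and Gairing (2021) showed that this remedy is as strong as any efficient one. For a non-decreasing cost $\ell$ with $x\ell(x)$ convex, the minimum social cost is NP-hard to approximate below

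$$\rho_\ell=\sup_{v\in\mathbb N}\frac{\mathbb E_{P\sim\mathrm{Poi}(v)}[P\ell(P)]}{v\ell(v)},$$

and efficiently computed taxes bring every coarse correlated equilibrium within a factor $\rho_\ell+\varepsilon$ of the optimum.

This comparison omits one difference between the two approaches. A central algorithm charges the agents nothing, while a taxation mechanism may charge them a great deal. The omission is harmless if the revenue can be returned. It matters if the revenue is lost, or if the tax is levied in time, as with ramp metering or throttling. This leads to the following question. *How far are taxes from optimal approximation when the agents' payments are part of the cost?*

We answer it exactly for coarse correlated equilibria, the class that describes no-regret play. The Poisson distribution behind $\rho_\ell$ is replaced by a Poisson distribution with an inflated parameter and a finite capacity, and the answer is expressed through its blocking probability.

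> *Over coarse correlated equilibria, the best guarantee of non-refundable taxes is given by Erlang's loss formula. For polynomial costs of degree $d$, it exceeds the hardness threshold by a factor of order $\sqrt d$.*

### Significance and comparison with existing results

Counting taxes as a cost is an established model, studied by Cole et al. (2006) in nonatomic games and by Caragiannis et al. (2010) in atomic games with linear costs. We are not aware of matching upper and lower bounds on the best guarantee in general atomic games, even for affine costs. The results below provide them, for coarse correlated equilibria, without any convexity assumption. They also show that for polynomial costs of high degree, the exponential benefit of taxation persists even if all the revenue is destroyed.

### 1.1 Model and taxation mechanisms

A game has agents $[N]=\{1,\dots,N\}$, a finite set of resources $\mathcal R$, and action sets $\mathcal A_i\subseteq2^{\mathcal R}$. In an allocation $a=(a_1,\dots,a_N)$, the load $|a|_r$ is the number of agents who select $r$. Each resource has a cost $\ell_r$ from a non-empty class $\mathcal L$, which satisfies the following throughout.

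**Assumption 1.** Every $\ell\in\mathcal L$ maps $\mathbb N=\{1,2,\dots\}$ to $\mathbb R_{>0}$ and is non-decreasing.

The social cost is $\mathrm{SC}(a)=\sum_r|a|_r\ell_r(|a|_r)$, and $\mathrm{OPT}=\min_a\mathrm{SC}(a)$. Products such as $x\ell(x)$ are zero at $x=0$.

*Taxation mechanisms.* A mechanism sees the whole game and assigns a tax $\tau_r:[N]\to\mathbb R_{\ge0}$ to each resource. Write $f_r=\ell_r+\tau_r$. The cost of agent $i$ and the *total cost* are

$$C_i(a)=\sum_{r\in a_i}f_r(|a|_r),\qquad \mathrm{TC}(a)=\sum_iC_i(a).$$

A distribution $\sigma$ over allocations is a *coarse correlated equilibrium* (CCE) if $\mathbb E_\sigma C_i(a)\le\mathbb E_\sigma C_i(a_i',a_{-i})$ for all $i$ and $a_i'\in\mathcal A_i$. Pure Nash, mixed Nash and correlated equilibria are special cases. The price of anarchy of a mechanism is the supremum of $\mathbb E_\sigma\mathrm{TC}/\mathrm{OPT}$ over games and CCEs. The numerator includes taxes and the denominator does not.

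*Notation.* For $k\in\mathbb N_0$ and $u>0$, Erlang's loss formula and the associated lost traffic are

$$\mathrm{Erl}_k(u)=\frac{u^k/k!}{\sum_{i=0}^ku^i/i!},\qquad g_k(u)=u\,\mathrm{Erl}_k(u),$$

with $g_k(0)=0$. The *Erlang ratio* of $\mathcal L$ is

$$\gamma(\mathcal L)=\inf_{\alpha>1}\Gamma(\alpha),\qquad\text{where}\quad\Gamma(\alpha)=\sup_{\ell\in\mathcal L,\ v\in\mathbb N,\ k\in\mathbb N_0}\ \alpha\,\frac{\ell(k+1)}{\ell(v)}\,\mathrm{Erl}_k\!\left(\frac{\alpha v}{\alpha-1}\right).\tag{1}$$

Taking $v=1$ and $k=0$ shows that $\gamma(\mathcal L)\ge1$. It may be infinite.

### 1.2 Contributions

**A limit on all taxes.** The first result needs no complexity assumption.

**Theorem 1.** *For every $\lambda<\gamma(\mathcal L)$ there is a game with costs in $\mathcal L$ and identical action sets in which, under every choice of non-negative taxes, some CCE has expected total cost greater than $\lambda\cdot\mathrm{OPT}$.*

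In this game, each agent must select at least a given number of resources. If the taxes are high, a symmetric mixed equilibrium is already expensive. If they are low, we correlate the agents so that each load is a mixture of a binomial and a truncated Poisson distribution. The truncation makes deviations costly enough to sustain an expensive equilibrium.

**Taxes that reach the limit.** For the second result, a game is given by its lists of actions and the rational values $\ell_r(1),\dots,\ell_r(N)$.

**Theorem 2.** *Suppose $\gamma(\mathcal L)<\infty$ and fix $\varepsilon>0$. There is a polynomial time mechanism under which every CCE of every game with costs in $\mathcal L$ has expected total cost at most $(\gamma(\mathcal L)+\varepsilon)\,\mathrm{OPT}$.*

The mechanism solves a linear program. On each resource used by the solution, it raises the cost to the smallest multiple of $1/\mathrm{Erl}_{x-1}(u_r)$ that lies above $\ell_r(x)$, where $u_r$ is an inflated version of the fractional load.

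**Polynomial costs.** Let $\gamma_d$ be the Erlang ratio of the non-zero polynomials with non-negative coefficients and degree at most $d$. The hardness threshold for this class is the Bell number $\mathcal B(d+1)$ (Paccagnan and Gairing 2021).

**Corollary 1.** *For every integer $d\ge1$,*

$$\gamma_d=\min_{u>1}\ \frac{u}{u-1}\ \max_{k\in\mathbb N_0}\ (k+1)^d\,\mathrm{Erl}_k(u)\ >\ \mathcal B(d+1).\tag{2}$$

*As $d\to\infty$, we have $\gamma_d\sim e\sqrt{d/(2\pi)}\;\mathcal B(d+1)$, and the untaxed price of anarchy is $e^{(1+o(1))d}\,\gamma_d$.*

| $d$ | No taxes | Non-refundable taxes, $\gamma_d$ | Refundable taxes, $\mathcal B(d+1)$ |
|---|---|---|---|
| 1 | 2.50 | 2.36 | 2 |
| 2 | 9.58 | 7.10 | 5 |
| 3 | 41.54 | 25.53 | 15 |
| 4 | 267.6 | 102.1 | 52 |
| 5 | 1513.6 | 437.3 | 203 |

*Table 1. Guarantees over CCEs. The untaxed values are due to Aland et al. (2011). The values of $\gamma_d$ are numerical evaluations of (2), with minima at $1/u\approx0.390,\ 0.447,\ 0.620,\ 0.620,\ 0.728$.*

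In the affine case, an optimal mechanism needs no information beyond the resource's own cost.

**Corollary 2.** *We have $\gamma_1=(23-\sqrt{17})/8$. For costs $\ell_r(x)=c_rx+b_r$ with $c_r,b_r\ge0$, this price of anarchy is attained by $\tau_r(1)=c_r(5-\sqrt{17})/2$ and $\tau_r(x)=0$ for $x\ge2$.*

Paccagnan and Gairing observe that $\rho_\ell$ is close to one for the road-traffic costs $cx^4+b$ with $c\ll b$. That advantage depends on refunds.

**Corollary 3.** *If $\mathcal L$ contains a polynomial of degree $d\ge1$, then $\gamma(\mathcal L)\ge\big(1-d(d+1)^{-1-1/d}\big)^{-1}$.*

This bound exceeds $2.15$ for $d=4$. It equals the untaxed price of anarchy of nonatomic polynomial games (Roughgarden 2003).

**Pure Nash equilibria.** Call a mechanism *load-based* if it is handed a socially optimal allocation $a^{\rm opt}$ and determines $\tau_r$ from $\ell_r$, $N$ and $|a^{\rm opt}|_r$ alone. Its guarantee must hold whichever optimal allocation it is handed. This class contains all local mechanisms, in which $\tau_r$ depends only on $\ell_r$.

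**Corollary 4.** *The infimum, over load-based mechanisms, of the price of anarchy for pure Nash equilibria is $\gamma(\mathcal L)$.*

### 1.3 Related work

**Refundable taxes.** Caragiannis et al. (2010) studied taxes in atomic games with linear costs, both with and without refunds. Bilò and Vinci (2019) extended this line of work to polynomial costs and congestion-dependent taxes. Optimal local refundable taxes are studied by Paccagnan et al. (2021) and by Skopalik and Vijayalakshmi (2020).

Our upper bound borrows the plan of Paccagnan and Gairing (2021): parametrize the taxes by a fractional load, impose a recursion, and apply a smoothness argument (Roughgarden 2015) against a mixed profile. Counting the taxes changes both the recursion and the relaxation.

**Non-refundable taxes and delays.** Cole et al. (2006) compare non-refundable taxes with edge removal in nonatomic routing. Raising latencies is also a coordination mechanism in the sense of Christodoulou et al. (2009). Christodoulou et al. (2014) use it to beat $4/3$ on nonatomic parallel links with affine costs.

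Christodoulou et al. (2026) treat general polynomial games, including atomic ones, with predicted demand. Under a correct prediction, their mechanism creates a good equilibrium. Their bound on the worst equilibrium allows for wrong predictions and does not improve on the untaxed order of growth.

**Unconditional lower bounds.** Caragiannis et al. (2010) and Fischer et al. (2023) obtain lower bounds for refundable taxes from mixed equilibria of symmetric games. The proof of Theorem 1 starts from such an equilibrium and goes further by correlating the agents.

### 1.4 Roadmap

Section 2 proves Theorem 1 and Corollaries 1 and 3. Section 3 proves Theorem 2 and Corollaries 2 and 4. Section 4 discusses what remains open. The appendix contains the facts on Erlang's formula and the asymptotic estimates.

## 2 Unconditional lower bound

### 2.1 Background tools

#### 2.1.1 Erlang's formula

The following facts are classical; for convexity, see Harel (1990) and Krishnan (1990). Appendix A.1 gives a proof. Write $(k)_j=k(k-1)\cdots(k-j+1)$.

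**Lemma 1.** *Let $k\in\mathbb N_0$ and $u>0$.*

*(a) We have $1/\mathrm{Erl}_k(u)=\sum_{j=0}^k(k)_ju^{-j}$. Hence $\mathrm{Erl}_k(u)$ is non-increasing in $k$ and non-decreasing in $u$. Also, $\mathrm{Erl}_{vk}(vu)\le\mathrm{Erl}_k(u)$ for $v\in\mathbb N$, and for $k\ge1$,*

$$\frac1{\mathrm{Erl}_k(u)}=1+\frac ku\cdot\frac1{\mathrm{Erl}_{k-1}(u)}.$$

*(b) Let $X$ be $\mathrm{Poi}(u)$ conditioned on $X\le k$. For every function $f$,*

$$\mathbb E[Xf(X)]=u\,\mathbb Ef(X+1)-f(k+1)g_k(u).$$

*In particular, $u-g_k(u)=\mathbb EX\le k$.*

*(c) The function $g_k$ is convex on $[0,\infty)$, and $0<g_k'(u)\le1$.*

#### 2.1.2 Quota games

In a *quota game* with quota $q\in\mathbb N$, every agent may select any set of at least $q$ resources. Put $Q=Nq$.

Every vector $x\in\{0,\dots,N\}^{\mathcal R}$ with $\sum_rx_r\ge Q$ is the load vector of an allocation. To see this, list each resource $r$ consecutively $x_r$ times and deal the list to the agents in cyclic order. Each agent receives at least $q$ resources, all distinct.

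Fix taxes. To a random load $X\in\{0,\dots,N\}$ on resource $r$ we associate a *spending* and a *price*:

$$S_r=\mathbb E[Xf_r(X)],\qquad P_r=\mathbb E\left[\tfrac XNf_r(X)+\left(1-\tfrac XN\right)f_r(X+1)\right].$$

Terms with coefficient zero are omitted. Both quantities, like the mean, are linear in the distribution of $X$.

**Lemma 2.** *Suppose a load distribution is given for each resource of a quota game, and the means sum to at least $Q+N$. If, for some $p>0$, all prices are at least $p$ and $\sum_rS_r=pQ$, then there is a CCE with expected total cost $pQ$.*

*Proof.* We first couple the loads so that their sum lies in an interval of length $N$. Suppose a partial sum has this property. Realize it as a non-decreasing function of a uniform random variable, and realize the next load as a non-increasing function of the same variable. Between any two values of that variable, the two terms move in opposite directions, each by at most $N$. Their sum therefore has the property too, and we continue by induction.

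Under this coupling, the total load is always at least its mean minus $N$, hence at least $Q$. Draw the loads, realize them by an allocation, and permute the agents uniformly at random. Each agent then has expected cost $\sum_rS_r/N=pq$.

Given that $r$ has load $X$, a fixed agent is one of its users with probability $X/N$. Deviating to a fixed action $a'$ therefore costs $\sum_{r\in a'}P_r\ge pq$. ∎

#### 2.1.3 Resource types

A *type* is a triple $(\ell,v,k)$ in which $\ell$ is a positive multiple of a member of $\mathcal L$, $v\in\mathbb N$, $k\in\mathbb N_0$, and $\ell(k+1)\ge1$. Here $v$ will be the load in a benchmark allocation and $k$ the truncation point. Define

$$D=\sup_{u\ge0}\,[\,u-\ell(k+1)g_k(u)\,].$$

By Lemma 1(b), $0\le D\le k$. The next lemma shows that, whatever the tax, a price close to one can be maintained with spending at most $D$.

**Lemma 3.** *Let a resource have type $(\ell,v,k)$ with $\ell(k+1)>1$ and $k<N$. Under any tax, there is a random load $X$ with price at least $1-k/N$ and spending at most $\min\{D,\mathbb EX\}$.*

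*Proof.* Let $f\ge\ell$ be the taxed cost. If $f(1)\ge1$, take $X=0$.

Otherwise, let $X$ be $\mathrm{Poi}(u)$ conditioned on $X\le k$. As $u$ goes from $0$ to $\infty$, $\mathbb Ef(X+1)$ moves continuously from $f(1)<1$ to $f(k+1)>1$. Choose $u$ where it equals one. Since $X\le k$, the price is at least $1-k/N$. By Lemma 1(b), the spending is $u-f(k+1)g_k(u)$. This is at most $D$, and at most $u-g_k(u)=\mathbb EX$. ∎

The definition of the Erlang ratio enters only in the choice of types.

**Lemma 4.** *Let $0<\lambda'<\gamma(\mathcal L)$. There is a finite list of types $(\ell_j,v_j,k_j)$ such that each $\ell_j$ is a rational multiple of a member of $\mathcal L$, each $\ell_j(k_j+1)>1$, and $V=\sum_jv_j$ satisfies*

$$\lambda'\sum_jv_j\ell_j(v_j)<V,\qquad\sum_jD_j<V.\tag{3}$$

*Proof.* Associate with each type the point $z=(v-\lambda'v\ell(v),\ v-D)\in\mathbb R^2$. We claim that for every non-zero $w\in\mathbb R^2_{\ge0}$, some type has $w\cdot z>0$. Up to scaling $w$, there are three cases.

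- For $w=(0,1)$, take $k=0$ and scale any cost so that $\ell(1)=1$. Then $D=0<v$.

- For $w=(1,0)$, choose $\alpha>1$ with $\alpha\lambda'<\gamma(\mathcal L)$. Since $\mathrm{Erl}_k\le1$, (1) provides $\ell,v,k$ with $\ell(k+1)>\lambda'\ell(v)$. Scale $\ell$ so that $\ell(k+1)=1$.

- For $w=(1,\alpha-1)$ with $\alpha>1$, (1) provides $\ell,v,k$ with
$$(\alpha-1)\ell(k+1)g_k(u)>\lambda'v\ell(v),\qquad u=\frac{\alpha v}{\alpha-1}.$$
Scale $\ell$ so that $\ell(k+1)g_k'(u)=1$. By Lemma 1(c), $\ell(k+1)\ge1$ and the supremum defining $D$ is attained at this $u$. Thus $w\cdot z=(\alpha-1)\ell(k+1)g_k(u)-\lambda'v\ell(v)>0$.

If the convex hull of the points $z$ missed the open positive quadrant, a separating line would give a non-zero $w\ge0$ with $w\cdot z\le0$ for all types. Hence some finite convex combination has both coordinates positive.

Make its weights rational and clear denominators. This gives a list, with repetitions, that satisfies (3). Finally, increase the multiplier in each $\ell_j$ slightly, to a rational number. This makes $\ell_j(k_j+1)>1$, preserves the first strict inequality, and does not increase any $D_j$. ∎

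### 2.2 Construction

We may assume $\lambda>0$. Choose the parameters in the following order.

- Take $\lambda'\in(\lambda,\gamma(\mathcal L))$ and $\mu\in(0,1)$ with $\mu^3\lambda'\ge\lambda$.
- Take the list from Lemma 4, and let $\delta=1-\sum_jD_j/V\in(0,1]$.
- Take $N\ge2$ such that $v_j\le N$ and $k_j/N\le\delta(1-\mu)$ for all $j$. In particular, $k_j<N$.
- Let $\eta=\mu^{-1/(N-1)}-1>0$.
- Take $m\in\mathbb N$ so large that $Q=mNV$ satisfies
$$\tfrac12(1-\mu)\min\{\delta,\eta\}\,Q\ge N.\tag{4}$$

The game is the quota game with $N$ agents, quota $q=mV$, and $mN$ resources of cost $\ell_j$ for each entry $j$ of the list.

Its costs are rational multiples of members of $\mathcal L$. To obtain costs in $\mathcal L$ itself, multiply all costs by a common denominator. Then replace each resource of cost $s\ell$, with $s\in\mathbb N$ and $\ell\in\mathcal L$, by $s$ resources of cost $\ell$ that are always selected together. Taxes on these $s$ resources add up to a tax on the original one, so it suffices to analyze the quota game.

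### 2.3 Proof of Theorem 1

The loads $v_j$ sum to $Q$ over all resources, so they are realized by an allocation. By (3), $\mathrm{OPT}<Q/\lambda'$. It therefore suffices to find, under arbitrary taxes, a CCE with expected total cost at least $\mu^3Q$.

The taxed game is symmetric, so it has a symmetric mixed Nash equilibrium (Nash 1951). Let $y_r$ be the probability that a given agent uses $r$ in it. Then $\sum_ry_r\ge q$. Define

$$\phi_r(y)=\mathbb E\,f_r\big(1+\mathrm{Bin}(N-1,y)\big).$$

A load with distribution $\mathrm{Bin}(N,y)$ has price $\phi_r(y)$ and spending $Ny\phi_r(y)$. Also, $\phi_r(1)=f_r(N)>1$ by Assumption 1 and Lemma 4.

#### 2.3.1 High prices

Suppose $\phi_r(y_r)\ge\mu^3$ for all $r$. The mixed equilibrium then has expected total cost $N\sum_ry_r\phi_r(y_r)\ge\mu^3Q$, as required.

#### 2.3.2 Low prices

Now suppose $\phi_{r_0}(y_{r_0})<\mu^3$ for some $r_0$. Then $y_{r_0}<1$, so some best response omits $r_0$. Prices are positive, so every best response consists of $q$ cheapest resources. The $q$-th smallest price is thus below $\mu^3$, and

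$$y_r>0\quad\Longrightarrow\quad\phi_r(y_r)<\mu^3.\tag{5}$$

We build two families of load distributions and mix them.

*Binomial loads.* If $\phi_r(y_r)<\mu^2$, use continuity to choose $y_r'\in(y_r,1)$ with $\phi_r(y_r')=\mu^2$. Otherwise $y_r=0$ by (5), and we set $y_r'=0$. Give $r$ the load distribution $\mathrm{Bin}(N,y_r')$.

All prices are at least $\mu^2$. Writing $A=N\sum_ry_r'$ for the sum of the means, the total spending is $\mu^2A$. For $y_r>0$, a term-by-term comparison of binomial probabilities gives

$$\phi_r(y_r')\le(y_r'/y_r)^{N-1}\phi_r(y_r).$$

By (5), $y_r'\ge(1+\eta)y_r$. Hence

$$A-Q\ge\eta Q.\tag{6}$$

*Truncated loads.* Give each resource the distribution from Lemma 3, and let $S$ be the total spending. The means sum to at least $S$, and

$$Q-S\ge\delta Q.\tag{7}$$

All prices are at least $p_1=1-\delta(1-\mu)\ge\mu$. By (7),

$$p_1Q-S\ge\mu(Q-S)>0.\tag{8}$$

*The mixture.* Choose $t\in(0,1)$ such that

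$$t\,(p_1Q-S)=(1-t)\,\mu^2(A-Q).\tag{9}$$

On each resource, mix the truncated distribution, with weight $t$, and the binomial distribution, with weight $1-t$. All prices are at least $p=tp_1+(1-t)\mu^2\ge\mu^2$. By (9), the total spending is

$$tS+(1-t)\mu^2A=pQ.$$

It remains to check the means. Put $Y=(1-t)(A-Q)$ and $Z=t(Q-S)$. The means sum to at least $tS+(1-t)A=Q+Y-Z$. By (8) and (9), $Z\le\mu Y$. Using (6), (7) and (4),

$$Y-Z\ \ge\ (1-\mu)Y\ \ge\ (1-\mu)\frac{Y+Z}2\ \ge\ \tfrac12(1-\mu)\min\{\delta,\eta\}\,Q\ \ge\ N.$$

Lemma 2 now gives a CCE with expected total cost $pQ\ge\mu^3Q$. ∎

### 2.4 Erlang ratio for polynomial resource costs

*Proof of Corollary 1.* Put $u=\alpha/(\alpha-1)$, so that $\alpha=u/(u-1)$. Given $\ell,v,k$, let $j=\lfloor k/v\rfloor$. Since $k+1\le v(j+1)$ and the coefficients of $\ell$ are non-negative, $\ell(k+1)\le(j+1)^d\ell(v)$. By Lemma 1(a),

$$\mathrm{Erl}_k(vu)\le\mathrm{Erl}_{vj}(vu)\le\mathrm{Erl}_j(u).$$

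The supremum in (1) can therefore be restricted to $\ell(x)=x^d$ and $v=1$.

The maximum over $k$ in (2) exists because its terms tend to zero. The minimum over $u$ exists because the objective is lower semicontinuous and diverges at both ends. Indeed, the term $k=0$ diverges as $u\to1$, and the $k$-th term tends to $(k+1)^d$ as $u\to\infty$.

Let $u$ be a minimizer, let $M=\max_k(k+1)^d\mathrm{Erl}_k(u)$, and let $P\sim\mathrm{Poi}(1)$. Dobiński's formula, Lemma 1(a) and the identity $\mathbb E(P)_j=1$ give

$$\mathcal B(d+1)=\mathbb E(P+1)^d<\mathbb E\,\frac M{\mathrm{Erl}_P(u)}=M\sum_{j\ge0}u^{-j}=\gamma_d.$$

The inequality is strict because not every $k$ attains the maximum $M$. The asymptotic claims are proved in Appendix A.2. ∎

*Proof of Corollary 3.* Put $\beta=1-1/\alpha$ and $z=(d+1)^{1/d}$. The choice $v=1$, $k=0$ gives $\Gamma(\alpha)\ge1/(1-\beta)$. Lemma 1(b) gives $\mathrm{Erl}_k(u)\ge1-k/u$. Taking $k=\lfloor zv\rfloor$ and $v\to\infty$, we obtain

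$$\Gamma(\alpha)\ge\frac{(d+1)(1-\beta z)}{1-\beta}.$$

The first bound increases in $\beta$ and the second decreases. They agree at $\beta=d(d+1)^{-1-1/d}$, where they take the claimed value. ∎

## 3 Taxes achieve the Erlang ratio

Fix $\alpha>1$. For $v\ge0$, define

$$h_r(v)=(\alpha-1)\max_{0\le k<N}\ \ell_r(k+1)\,g_k\!\left(\frac{\alpha v}{\alpha-1}\right).$$

This function is convex by Lemma 1(c). By (1),

$$h_r(v)\le\Gamma(\alpha)\,v\ell_r(v)\qquad\text{for all }v\in\mathbb N_0.\tag{10}$$

**Definition 1 (Erlang taxes).** Let parameters $v_r\ge0$ be given. If $v_r=0$, set $f_r=\ell_r$. Otherwise set

$$u_r=\frac{\alpha v_r}{\alpha-1},\qquad M_r=\max_{0\le k<N}\ell_r(k+1)\,\mathrm{Erl}_k(u_r),\qquad f_r(x)=\frac{M_r}{\mathrm{Erl}_{x-1}(u_r)}\quad(x\in\mathbb N).$$

The tax is $\tau_r=f_r-\ell_r$ on $[N]$.

**Lemma 5.** *The Erlang taxes have the following properties.*

*(a) $\tau_r\ge0$ on $[N]$.*

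*(b) $f_r$ is non-decreasing.*

*(c) $\alpha v_rf_r(x+1)-(\alpha-1)xf_r(x)\le h_r(v_r)$ for $0\le x\le N$.*

*Proof.* All three are immediate if $v_r=0$. Otherwise, (a) follows from the definition of $M_r$, and (b) from Lemma 1(a). The recursion in Lemma 1(a) gives $f_r(x+1)=M_r+xf_r(x)/u_r$, which also holds at $x=0$. Multiplying by $\alpha v_r$ shows that the left side of (c) equals $\alpha v_rM_r=h_r(v_r)$. ∎

A *fractional allocation* $y$ consists of a probability vector $y_i$ on $\mathcal A_i$ for each agent. Its loads are $v_r(y)=\sum_i\sum_{a'\in\mathcal A_i:\,r\in a'}y_{i,a'}$.

Let $\tilde h_r$ be the piecewise linear interpolation of $h_r$ at $0,1,\dots,N$. Since $h_r$ is convex, $\tilde h_r\ge h_r$ on $[0,N]$, and $\tilde h_r$ is a maximum of $N$ affine functions. The problem

$$\min_y\ \sum_r\tilde h_r\big(v_r(y)\big)\tag{11}$$

is therefore a linear program of polynomial size.

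**Theorem 3.** *Suppose $\Gamma(\alpha)<\infty$. Let $y$ be an optimal solution of (11), or a socially optimal allocation. Under the Erlang taxes with parameters $v_r=v_r(y)$, every CCE $\sigma$ satisfies $\mathbb E_\sigma\mathrm{TC}\le\Gamma(\alpha)\,\mathrm{OPT}$.*

*Proof.* Write $x_r=|a|_r$ for $a\sim\sigma$. Average the equilibrium conditions of agent $i$ with weights $y_i$, sum over the agents, and apply Lemma 5(b). This gives

$$\mathbb E\,\mathrm{TC}\le\sum_rv_r\,\mathbb Ef_r(x_r+1).$$

Since $\mathrm{TC}=\sum_rx_rf_r(x_r)$, Lemma 5(c) yields

$$\begin{aligned}\mathbb E\,\mathrm{TC}&=\alpha\,\mathbb E\,\mathrm{TC}-(\alpha-1)\,\mathbb E\,\mathrm{TC}\\&\le\sum_r\mathbb E\big[\alpha v_rf_r(x_r+1)-(\alpha-1)x_rf_r(x_r)\big]\ \le\ \sum_rh_r(v_r).\end{aligned}\tag{12}$$

For either choice of $y$, and an optimal allocation $a^{\rm opt}$ (equal to $y$ in the second case), (10) gives

$$\sum_rh_r(v_r)\le\sum_r\tilde h_r(v_r)\le\sum_rh_r(|a^{\rm opt}|_r)\le\Gamma(\alpha)\,\mathrm{OPT}.\qquad∎$$

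*Proof of Theorem 2.* Since $\mathrm{Erl}_k$ is non-decreasing in $u$, we have $\Gamma(\alpha')\le(\alpha'/\alpha)\Gamma(\alpha)$ whenever $\alpha'>\alpha$. Hence there is a rational $\alpha$, depending only on $\mathcal L$ and $\varepsilon$, with $\Gamma(\alpha)\le\gamma(\mathcal L)+\varepsilon$.

For this $\alpha$, the program (11) has rational data of polynomial bit length and can be solved exactly in polynomial time. The taxes are obtained by evaluating and comparing explicit rational functions of degree $O(N)$ at its solution, which also takes polynomial time. Theorem 3 gives the guarantee. ∎

### 3.1 A local mechanism for affine costs

*Proof of Corollary 2.* With $d=1$ and $\beta=1/u$, the terms $k=1$ and $k=2$ of (2) are

$$\frac2{1-\beta^2}\qquad\text{and}\qquad\frac3{1+\beta-2\beta^3}.$$

The first increases on $(0,1)$, and the second decreases on $(0,1/\sqrt6)$. At $\beta=(\sqrt{17}-1)/8<1/\sqrt6$, both equal $\lambda=(23-\sqrt{17})/8$. Thus $\gamma_1\ge\lambda$.

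For the upper bound, let $\alpha=(9+\sqrt{17})/8$, so that $\lambda=4-\alpha$ and $4\alpha^2-9\alpha+4=0$. The proposed taxes give the non-decreasing costs $f_r=c_rf+b_r$, where $f(1)=\lambda/\alpha=(7-\sqrt{17})/2$ and $f(x)=x$ for $x\ge2$. We claim that

$$\alpha vf(x+1)-(\alpha-1)xf(x)\le\lambda v^2\qquad\text{for all }v,x\in\mathbb N_0.$$

This is clear if $v=0$ or $x=0$. For $v=1$, equality holds at $x=1$ and $x=2$. From $x=2$ on, each increment of the left side is at most $5-4\alpha<0$. For $v\ge2$ and $x\ge1$, the left side is at most

$$\alpha v(x+1)-(\alpha-1)x^2\le\left(\frac\alpha2+\frac{\alpha^2}{4(\alpha-1)}\right)v^2<2v^2.$$

This proves the claim. For the constant part of the cost, $\alpha v-(\alpha-1)x\le\lambda v$.

So, for integer $v_r$, Lemma 5(c) holds with right side $\lambda v_r\ell_r(v_r)$. Apply (12) with $y$ a socially optimal allocation. Every CCE then has expected total cost at most $\lambda\,\mathrm{OPT}$, and Theorem 1 gives $\gamma_1\le\lambda$. ∎

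### 3.2 Pure Nash equilibria

*Proof of Corollary 4.* The upper bound is Theorem 3 with $y=a^{\rm opt}$. For the lower bound, we use the familiar device of replacing randomness by copies of the resources.

Fix a load-based mechanism and $\lambda<\gamma(\mathcal L)$. Apply the mechanism to the game $G$ of Theorem 1 with an optimal allocation $a^{\rm opt}$, and let $\sigma$ be a CCE with $\mathbb E_\sigma\mathrm{TC}>\lambda\,\mathrm{OPT}$. Since the action sets are identical, the function

$$H(a)=\frac1{N^2}\sum_{i,j}\big[C_i(a_j^{\rm opt},a_{-i})-C_i(a)\big]$$

satisfies $\mathbb E_\sigma H\ge0$.

We can make the probabilities in $\sigma$ rational while keeping both of these inequalities. If $H$ vanishes on the support of $\sigma$, any close approximation on that support works. Otherwise, first shift a little mass toward an allocation with $H>0$, which makes $\mathbb E_\sigma H$ positive. So we may take $\sigma$ to be uniform on a list $a^1,\dots,a^L$.

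Build a game $G'$ with the same agents and one copy of $\mathcal R$ for each triple $(l,\pi,\pi')$, where $l\in[L]$ and $\pi,\pi'$ are permutations of $[N]$. Agent $i$ has two actions:

- $e_i$ selects $a^l_{\pi(i)}$ in every copy $(l,\pi,\pi')$;
- $o_i$ selects $a^{\rm opt}_{\pi'(i)}$ in every copy $(l,\pi,\pi')$.

Every allocation of $G'$ induces an allocation of $G$ in each copy, so $o$ is socially optimal. Handed $o$, the mechanism repeats the taxes of $G$ in every copy.

At the allocation $e$, switching to $o_i$ changes the cost of agent $i$ by $\mathbb E_\sigma H\ge0$ times the number of copies. Thus $e$ is a pure Nash equilibrium, and $\mathrm{TC}(e)/\mathrm{SC}(o)=\mathbb E_\sigma\mathrm{TC}/\mathrm{OPT}>\lambda$. ∎

## 4 Discussion and conclusions

For polynomial costs and coarse correlated equilibria, taxes that count as a cost no longer match the best polynomial time algorithm. The loss grows only as $\sqrt d$, while the gain over levying no tax grows exponentially.

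Theorem 1 also constrains refundable taxes. Suppose a mechanism keeps the expected social cost of every CCE within $(\mathcal B(d+1)+\varepsilon)\,\mathrm{OPT}$. The supremum of its expected equilibrium revenue, divided by $\mathrm{OPT}$, is then at least $\gamma_d-\mathcal B(d+1)-\varepsilon$. For large $d$, this is of order $\sqrt d$ times the bound it guarantees on congestion.

Two questions remain open. First, the equilibria of Section 2 can use dominated actions, so the proof does not give the same lower bound for Nash or correlated equilibria against arbitrary mechanisms. Corollary 4 shows that any improvement for those notions must come from a mechanism that is not load-based.

Second, only a fraction of the revenue may be lost. For semi-convex costs, the Poisson ratio and the Erlang ratio are the two endpoints of this trade-off, and the curve between them is not determined here.

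## A Appendix

### A.1 Proof of Lemma 1

*(a)* Divide the denominator of $\mathrm{Erl}_k(u)$ by $u^k/k!$ to obtain the series. The two monotonicity claims hold term by term, and the recursion follows from $(k)_j=k\,(k-1)_{j-1}$. The scaling inequality follows from

$$\frac{(vk)_j}{v^j}=\prod_{i=0}^{j-1}\Big(k-\frac iv\Big)\ge(k)_j\qquad(j\le k).$$

*(b)* Use $x\Pr(X=x)=u\Pr(X=x-1)$ for $1\le x\le k$, together with $\Pr(X=k)=\mathrm{Erl}_k(u)$.

*(c)* Let $J=k-X$ and $I=\mathbb EJ$. Then $\Pr(J=j)=\mathrm{Erl}_k(u)\,(k)_ju^{-j}$. Differentiating the series in (a) gives $\mathrm{Erl}_k'=\mathrm{Erl}_k\cdot I/u$ and $I'=-\mathrm{Var}(J)/u$. Hence

$$g_k'=\mathrm{Erl}_k\cdot(1+I)>0,\qquad g_k''=\frac{\mathrm{Erl}_k}u\,\big(2I^2-\mathbb E[J(J-1)]\big).$$

The ratio of the probabilities of $i+1$ and $i$ is $(k-i)/u$ for $J$. For $J-j$ conditioned on $J\ge j$, it is $(k-j-i)/u$. The latter variable is thus smaller in the likelihood ratio order, and its mean is at most $I$. Therefore

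$$\tfrac12\,\mathbb E[J(J-1)]=\sum_{j\ge1}\mathbb E(J-j)_+\le I\sum_{j\ge1}\Pr(J\ge j)=I^2,$$

so $g_k$ is convex. A convex function with $g_k(u)\le u$ on $[0,\infty)$ cannot have a slope above one. ∎

### A.2 Asymptotics in Corollary 1

Let $t_k=(k+1)^d/(e\,k!)$, so that $\sum_{k\ge0}t_k=\mathcal B(d+1)$. The ratios $R_k=t_k/t_{k-1}=(1+1/k)^d/k$ decrease in $k$.

Let $\kappa$ be the largest $k$ with $R_k\ge1$. Then $t_\kappa$ is the largest term, and $R_\kappa\ge1>R_{\kappa+1}$ gives $\kappa\ln\kappa\sim d$. Put $s=\kappa/\sqrt d$, so that $s\to\infty$ and $s=o(\kappa)$.

*The Bell number.* Uniformly for $k=\kappa+O(s)$,

$$\ln R_k-\ln R_{k+1}=d\ln\Big(1+\frac1{k(k+2)}\Big)+\ln\Big(1+\frac1k\Big)=\frac{1+o(1)}{s^2}.$$

Summing twice gives $t_{\kappa+i}/t_\kappa=\exp(-i^2/(2s^2)+o(1))$ for $i=O(s)$. By log-concavity, $t_{\kappa+i}/t_\kappa\le e^{-|i|/(3s)}$ for $|i|\ge s$ and large $d$. Dominated convergence now yields

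$$\mathcal B(d+1)\sim\sqrt{2\pi}\,s\,t_\kappa.\tag{13}$$

The same tail bound shows that $t_k=o(t_\kappa)$ uniformly for $k<\kappa/2$.

*Upper bound on $\gamma_d$.* Write $W_k(u)=\sum_{i=0}^ku^i/i!$, so that

$$(k+1)^d\,\mathrm{Erl}_k(u)=t_ku^k\cdot\frac e{W_k(u)}.$$

Take $u=1+1/\kappa$, for which $u/(u-1)=\kappa+1$. For $k\ge\kappa+3$, we have $uR_k\le u(\kappa+1)/k\le1$. Hence, for all $k$,

$$t_ku^k\le t_\kappa u^{\kappa+2}=(e+o(1))\,t_\kappa.$$

For $k\ge\kappa/2$, the factor $e/W_k(u)$ is at most $1+o(1)$. For $k<\kappa/2$ it is at most $e$, and there $t_ku^k=o(t_\kappa)$. Thus $\gamma_d\le(1+o(1))\,e\kappa t_\kappa$.

*Lower bound on $\gamma_d$.* Take $k=\kappa$ in (2). For $1<u\le2$, we have $e/W_\kappa(u)\ge e^{1-u}\ge u^{-2}$. The objective is then at least

$$t_\kappa\,\frac{u^{\kappa-1}}{u-1}\ \ge\ t_\kappa(\kappa-2)\Big(1+\frac1{\kappa-2}\Big)^{\kappa-1}\ \ge\ e(\kappa-2)\,t_\kappa.$$

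For $u>2$, it is at least $(\kappa+1)^d\mathrm{Erl}_\kappa(2)\ge2^\kappa t_\kappa/e$, which is larger for large $d$.

So $\gamma_d\sim e\kappa t_\kappa$, and (13) gives $\gamma_d/\mathcal B(d+1)\sim e\sqrt{d/(2\pi)}$.

*Comparison with no taxes.* Let $\Phi_d$ be the positive root of $(x+1)^d=x^{d+1}$, so that $\kappa=\lfloor\Phi_d\rfloor$. The untaxed price of anarchy lies between $\lfloor\Phi_d\rfloor^{d+1}$ and $\Phi_d^{d+1}$ (Aland et al. 2011), and it is the same for pure Nash equilibria and CCEs (Roughgarden 2015).

Its ratio to $e\kappa t_\kappa$ therefore lies between $\kappa!\,(1+1/\kappa)^{-d}$ and $\kappa!\,(1+1/\kappa)$. Since $\kappa\ln\kappa\sim d$, both bounds are $e^{(1+o(1))d}$. ∎
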